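# The Hitting-Time Limit of Deflated Dynamics Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deflated Dynamics Value Iteration (DDVI) becomes faster as more eigenvalues of the transition matrix are removed. We ask how much of this acceleration survives in its sample-based version, Deflated Dynamics Temporal Difference learning (DDTD). Consider any irreducible Markov chain, independent on-policy samples, and an effective horizon at least as long as the maximal hitting time $t_{\rm hit}$. We prove that the best deflation forgets its initial error in $\Theta(t_{\rm hit})$ samples, with absolute constants. The lower bound covers every fixed deflation matrix, relaxation parameter, and stepsize. For arbitrary sampling distributions and discount factors, we determine the optimal mean-square rate exactly. We also show that moving eigenvalues all the way to zero can be harmful: on an $n$-cycle, DDTD needs $\Theta(n^3)$ samples at rank one and $\Theta(n^4)$ at rank three. A rescaled deflation removes this loss and has a horizon-free finite-sample guarantee, without any reversibility assumption.

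## 1 Introduction

Value Iteration (VI) and Temporal Difference (TD) learning (Sutton, 1988) are the basic methods for evaluating a policy, and both slow down as the discount factor $\gamma$ approaches $1$. Lee et al. (2025) proposed to remedy this by deflating $s$ dominant eigenvalues of the transition matrix. Their DDVI algorithm converges at the asymptotic rate $\gamma|\lambda_{s+1}|$. If the whole matrix is deflated, it is exact after one iteration.

They also introduced a sample-based version, DDTD, and proved that it converges with mean-square error $O(1/k)$. Plain TD has the same order of convergence, so this does not tell us what deflation gains. We ask the following question.

> When transitions are sampled one at a time, how fast can deflation make TD learning, and does a higher rank always help?

A rough calculation shows why there should be a limit. Take two states that exchange with a small probability $p$, and let $\gamma\approx1$. Deflating $\lambda_2=1-2p$ multiplies the update along the second eigenvector by about $1/(2p)$. The error in that direction is seen only in the fraction $p$ of samples in which the state changes. A step of size $\eta$ therefore removes a fraction of order $\eta$ of the squared error, and adds a fraction of order $\eta^2/p$. This forces $\eta\lesssim p$, and learning takes about $1/p$ samples. That is the time the chain needs to move from one state to the other.

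Our main result is that this holds for every irreducible chain. For long horizons, the best deflation learns in a number of on-policy samples proportional to the maximal hitting time, and no deflation does better. The samples are independent, so no trajectory has to travel anywhere. The hitting time enters through the way in which deflation amplifies sampling noise.

Our second result concerns the rank. The sample cost has two parts: the noise of the deflated modes and the slowness of the remaining ones. For random walks on abelian groups, we show that the deflation used in DDTD multiplies these two parts. A *balanced* deflation adds them instead, and we prove an additive bound for it on every irreducible chain.

Matrix gains for TD have mostly been studied through asymptotic covariance (Devraj & Meyn, 2017) or stability of the mean dynamics (Sakha et al., 2026). To our knowledge, the best transient behaviour over all gains has not been characterized before. Appendix A discusses related work and the earlier ideas that we use.

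Section 2 gives the background. Section 3 establishes the speed limit. Section 4 introduces balanced deflation, and Section 5 compares it with the original deflation on a class of chains that can be solved exactly. All proofs are in Appendix B.

## 2 Background

**Markov chains.** Fix a policy $\pi$ with reward $r^\pi$ and an irreducible transition matrix $P$ on $n\ge2$ states. Let $\mu$ be its stationary distribution and $\lambda_1=1,\lambda_2,\dots,\lambda_n$ its eigenvalues. For $\gamma\in(0,1)$, write
$$L=I-\gamma P,\qquad R=L^{-1},\qquad H=\frac1{1-\gamma},\qquad V^\pi=Rr^\pi .$$
We use the inner product $\langle f,g\rangle=\sum_x\mu(x)f(x)g(x)$ and its norm $\|\cdot\|$. The indicator of state $x$ is $\mathbf 1_x$, and $\rho(\cdot)$ is the spectral radius.

For a trajectory $(Z_t)$ of $P$, let $T_x=\min\{t\ge0:Z_t=x\}$ and $T_x^+=\min\{t\ge1:Z_t=x\}$. The maximal hitting time is $t_{\rm hit}=\max_{z,x}\mathbb E_zT_x$.

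**Fact 1** (Aldous & Fill, 2002, Chapter 2). For distinct states $x,o$ of any finite irreducible chain,
$$\mathbb E_xT_x^+=\frac1{\mu(x)},\qquad \mathbb P_x(T_o<T_x^+)=\frac1{\mu(x)\,(\mathbb E_xT_o+\mathbb E_oT_x)} .$$

**Deflated Dynamics Temporal Difference learning.** The samples $(X_k,X_k')$ are i.i.d., with $X_k\sim d$ and $X_k'\sim P(X_k,\cdot)$, where $d$ has full support. Lee et al. (2025) take $d$ uniform. On-policy sampling means $d=\mu$.

DDTD has a deflation matrix $E$, a relaxation parameter $\alpha\in(0,1]$, and stepsizes $\eta(x)$. It updates one coordinate of $W=(I-\alpha\gamma E)V$ per sample. Eliminating $W$ from its definition gives
$$V^{k+1}=V^k+\frac{r^\pi(X_k)+\gamma V^k(X_k')-V^k(X_k)}{d(X_k)}\,K\mathbf 1_{X_k},\tag{1}$$
where
$$K=\alpha(I-\alpha\gamma E)^{-1}\operatorname{diag}\big(\eta(x)d(x)\big).$$
We call $K$ the *gain*. Our lower bounds allow it to be any real $n\times n$ matrix. Conjugate eigenvalues are always deflated together.

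**Measures of speed.** The difference between two runs of (1) on the same samples satisfies
$$e_{k+1}=e_k-\frac{e_k(X_k)-\gamma e_k(X_k')}{d(X_k)}\,K\mathbf 1_{X_k}.\tag{2}$$
This recursion describes how the initial error is forgotten. When $r^\pi=0$, it is the recursion of the error $V^k-V^\pi$ itself. We measure an error $f$ by the squared TD error that it causes:
$$\Gamma_x(f)=\sum_yP(x,y)\big(f(x)-\gamma f(y)\big)^2,\qquad \Gamma(f)=\sum_x\mu(x)\Gamma_x(f).$$

The *forgetting time* of a gain is
$$\mathcal N(K)=\sup_{e_0\ne0}\ \frac{\sum_{k\ge0}\mathbb E\,\Gamma(e_k)}{\Gamma(e_0)} .$$
A guarantee of the form $\mathbb E\,\Gamma(e_k)\le a(1-1/m)^k\,\Gamma(e_0)$ implies $\mathcal N(K)\le am$.

The *mean-square rate* and the *asymptotic time constant* are
$$r(K)=\lim_{k\to\infty}\Big(\max_{\|e_0\|=1}\mathbb E\|e_k\|^2\Big)^{1/k},\qquad \mathcal T(K)=\frac1{1-r(K)} .$$
The limit exists by submultiplicativity. We call $K$ *stable* if $r(K)<1$, and set $\mathcal T(K)=\infty$ otherwise.

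## 3 The Speed Limit of Deflation

### 3.1 The hitting-time law

**Theorem 3.1.** *Let $P$ be irreducible and let $d=\mu$.*

*(a) For every $\gamma$, the gain $K=R/(2t_{\rm hit}+1)$ satisfies*
$$\mathbb E\,\Gamma(e_k)\le\Big(1-\frac1{2t_{\rm hit}+1}\Big)^k\,\Gamma(e_0).$$

*(b) There is an absolute constant $c>0$ such that, if $H\ge t_{\rm hit}$, every gain has $\mathcal N(K)\ge c\,t_{\rm hit}$.*

*Consequently, whenever $H\ge t_{\rm hit}$,*
$$c\,t_{\rm hit}\ \le\ \inf_K\mathcal N(K)\ \le\ 2t_{\rm hit}+1 .$$

The gain in (a) is DDTD with $E=P$, $\alpha=1$, and stepsizes proportional to $1/\mu(x)$. Part (b) holds for each chain individually. It applies to Hotelling, Wielandt, and Schur deflation of any rank, whether computed from an exact or an inexact model. The constant $c$ given by our proof is small, and we have not tried to optimize it.

**Discussion.** The proof of (b) assigns to each state a weight, which measures the future error caused by one update there. If $\mathcal N(K)$ is small, the Green's function of a state can have only little of its energy at states of comparable or larger weight. The diagonal of the Green's function can then grow only slightly from one level of weights to the next. Summing over the levels bounds all commute times by a multiple of $\mathcal N(K)$.

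The gain must be chosen before the samples are drawn. The theorem therefore covers a model learned from separate data, but not one refitted on the same samples. Some restriction of this kind is necessary: when $r^\pi=0$, least-squares TD is exact once every state has been sampled.

### 3.2 The exact optimal rate

The asymptotic problem has an exact solution for every sampling distribution and every discount factor. Define the nonnegative matrix
$$M(x,y)=\frac{\Gamma_x(R\mathbf 1_y)}{d(x)}=\frac{\mathbf 1\{x=y\}+\gamma^2\operatorname{Var}_{z\sim P(x,\cdot)}R(z,y)}{d(x)} .$$

**Theorem 3.2.** *For every $P$, $\gamma$, and $d$,*
$$\min_K\mathcal T(K)=\rho(M),$$
*and the minimum is attained by $K=R/\rho(M)$. Time-varying gains do not improve this rate. There is a nonzero random initial error, independent of the samples, such that every deterministic sequence of gains satisfies*
$$\mathbb E\|Le_k\|^2\ge\big(1-1/\rho(M)\big)^k\,\mathbb E\|Le_0\|^2\qquad\text{for all }k .$$

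The two terms in $M$ are the two sources of noise. The first comes from updating one random state at a time. The second comes from replacing the expectation over next states by a single sample.

## 4 Balanced Deflation

The gains of Section 3 deflate the whole matrix. We now show how closely rank $s$ can approach them.

Let $U$ be a real $P$-invariant subspace of dimension $s<n$, such as the span of the leading Schur vectors. Let $\Pi$ be the projection onto $U$ that is orthogonal for $\langle\cdot,\cdot\rangle$, and let $\Pi^\perp=I-\Pi$. Define the relaxation time $\tau$ of the remaining dynamics by
$$\frac1\tau=\min\big\{\langle f,Lf\rangle:\ f\perp U,\ \|f\|=1\big\}.$$
If $U$ contains the constants, then $\tau$ stays bounded as $\gamma\to1$. If $P$ is normal for $\langle\cdot,\cdot\rangle$, for example reversible, then $1/\tau$ is the minimum of $1-\gamma\operatorname{Re}\lambda_j$ over the undeflated eigenvalues. This is the quantity $\lambda_{\rm DDTD}$ of Lee et al. (2025).

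*Balanced DDTD* is iteration (1) with the gain
$$K=\eta\,\big(R\Pi+\tau\Pi^\perp\big).\tag{3}$$
It is DDTD with $\alpha=1$, stepsizes $\eta\tau/d(x)$, and the deflation matrix
$$E=\gamma^{-1}(I-\tau L)\Pi,$$
which has rank at most $s$. Since $U$ is invariant, computing $R\Pi$ requires only an $s\times s$ inverse.

Replacing $\tau$ by $1$ gives $E=P\Pi$, which sends the deflated eigenvalues to zero. The balanced choice accelerates these modes only until they match the slowest remaining mode.

To state the guarantee, define
$$h(x)=\frac{\Gamma(R\mathbf 1_x)}{\mu(x)},\qquad \kappa=\max_x\frac{h(x)+6\tau}{d(x)},\qquad Q(f)=\Gamma(\Pi f)+\frac8\tau\|\Pi^\perp f\|^2 .$$
The form $Q$ controls the Bellman error, since $\|Lf\|^2\le\Gamma(f)\le\frac52\tau\,Q(f)$. Let $\sigma^2$ be the on-policy mean square of the TD error at $V^\pi$.

**Theorem 4.1.** *For $0<\eta\le1/(10\kappa)$, balanced DDTD satisfies*
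$$\mathbb E\,Q(V^k-V^\pi)\le(1-\eta/2)^k\,Q(V^0-V^\pi)+8\eta\kappa\sigma^2 .$$
*In particular, $\mathcal T(K)\le20\kappa$ for $\eta=1/(10\kappa)$. With $\eta_k=4/(k+40\kappa)$ in place of $\eta$, for all $k\ge1$,*
$$\mathbb E\,Q(V^k-V^\pi)\le\Big(\frac{40\kappa}{k+40\kappa}\Big)^2Q(V^0-V^\pi)+\frac{64\,\kappa\sigma^2}{k}.$$

**Corollary 4.2.** *Let $\mu_{\min}=\min_x\mu(x)$.*

*(a) If $d=\mu$, then $\kappa\le2t_{\rm hit}+1+6\tau/\mu_{\min}$.*

*(b) If $d$ is proportional to $h+6\tau$, then $\kappa\le1+2\sum_{j\ge2}(1-\gamma\lambda_j)^{-1}+6n\tau$.*

*(c) Suppose that $P$ is normal, $d=\mu$, $H\ge t_{\rm hit}$, and $\tau\le\mu_{\min}t_{\rm hit}$. Then balanced DDTD with $\eta=1/(10\kappa)$ has $\mathcal N(K)=\Theta(t_{\rm hit})$. It is therefore optimal among all gains, up to an absolute constant.*

For $s=0$ we have $\tau=H$, and (a) contains the usual time scale $H/\mu_{\min}$ of tabular TD. Deflation replaces $H$ by $\tau$ at the additive cost of one hitting time. Part (c) says when to stop: once $\tau\le\mu_{\min}t_{\rm hit}$, a higher rank can gain only a constant factor.

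## 5 Exact Rates for Random Walks on Groups

Let the states form a finite abelian group, let $P(x,y)$ depend only on $y-x$, and let $d=\mu$ be uniform. This is the sampling model of Lee et al. (2025). The characters $\chi_j$ are orthonormal eigenvectors, and the Hotelling and Schur deflations built from them coincide.

Suppose that $\lambda_1,\dots,\lambda_s$ are deflated, where $1\le s<n$. Put
$$a_j=1-\gamma\lambda_j,\qquad b_j=1-2\gamma\operatorname{Re}\lambda_j+\gamma^2,$$
$$A_s=\sum_{j\le s}\frac{b_j}{|a_j|^2},\qquad B_s=\sum_{j>s}\frac{b_j}{\operatorname{Re}a_j}\le 2n,\qquad \tau=\max_{j>s}\frac1{\operatorname{Re}a_j}.$$

**Theorem 5.1.**

*(a) DDTD with this deflation and $\alpha=1$ is stable exactly when its constant stepsize lies in $\big(0,\,2n/(A_s+B_s)\big)$. Its best time constant over all stepsizes is between $\frac14$ and $1$ times*
$$(A_s+B_s)\max\{1,\tau\}.$$

*(b) Consider all gains that are diagonal in the characters and take a common value on the undeflated ones. Their best time constant is between $\frac14$ and $1$ times*
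$$A_s+\tau B_s,$$
*and balanced DDTD achieves the upper bound.*

*(c) The best time constant over all gains is $\sum_{j=1}^nb_j/|a_j|^2$. As $\gamma\to1$, it tends to $1+2\sum_{j\ge2}(1-\lambda_j)^{-1}$.*

The sum in the last expression is Kemeny's constant of the chain. The term $A_s$ is the noise cost of the deflated modes. For $\tau\ge1$, the original deflation pays it $\tau$ times, while the balanced deflation pays it once.

**Corollary 5.2.** *Let $P$ be the simple random walk on the $n$-cycle with holding probability $\frac12$. Let $H\ge n^2$, and let $s$ be odd with $3\le s\le n/2$. Deflate the largest eigenvalues and optimize the stepsize. Up to absolute constants, the time constants are as follows.*

| Method | $\mathcal T$ |
|---|---|
| TD | $nH$ |
| Rank-$1$ DDTD, $\alpha=1$ | $n^3$ |
| Rank-$s$ DDTD, $\alpha=1$ | $n^4/s^2$ |
| Rank-$s$ balanced DDTD | $n^2+n^3/s^2$ |
| Best gain of any rank | $n^2$ |

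*If $H\ge n^4$, no choice of $\alpha\in(0,1]$ improves the order $n^4/s^2$ of rank-$s$ DDTD.*

**Discussion.** Passing from rank one to rank three slows DDTD by a factor of order $n$. For $H=n^2$ and $\alpha=1$, rank three is also slower than plain TD by this factor. At rank of order $\sqrt n$, the original deflation has only returned to the speed of rank one, while the balanced deflation has reached the optimum.

These conclusions are consistent with the $O(1/k)$ theorem of Lee et al. (2025), whose stepsizes eventually fall below the stability threshold. Their DDTD experiments use other chains and values of $\alpha$ between $0.7$ and $0.9$, which limit the amplification of each mode to $1/(1-\alpha)$.

## 6 Conclusion

Sampling limits the acceleration that deflation can provide. For long horizons and on-policy samples, the limit is the maximal hitting time of the chain. The optimal asymptotic rate is determined by the spectral radius of an explicit nonnegative matrix. At low rank, the deflated modes should be accelerated only to the speed of the slowest remaining mode.

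Our upper bounds assume an exact invariant subspace and knowledge of $\mu$ and $d$, and all results use independent samples. It remains open whether the same law holds along a single trajectory, and what can be gained by learning the deflation from the samples that it is applied to.

## A Prior Works

**Deflation in RL.** Lee et al. (2025) give asymptotic and non-asymptotic guarantees for DDTD. The latter involve an instance-dependent norm and constants that depend on $(I-\gamma E)^{-1}$, so they do not compare different ranks. Rank-one deflation is closely related to relative Q-learning (Devraj & Meyn, 2021) and to relative and differential TD. Recent work studies the stability of these methods (Blaser et al., 2026; Sakha et al., 2026; Antrobius & Zhang, 2026). D. Lee (2026) analyzes rank-one deflation for control with exact updates.

**Convergence analysis of TD learning.** Finite-time bounds for scalar gains were given by Bhandari et al. (2018) and Lakshminarayanan & Szepesvári (2018). Hu & Syed (2019) derive exact second-moment recursions. Li et al. (2023) prove worst-case oracle lower bounds and instance-dependent statistical lower bounds. The inverse of the mean update matrix is known to be the gain that minimizes asymptotic covariance (see Devraj & Meyn, 2017). Theorem 3.2 shows that a multiple of it also optimizes the mean-square rate, and computes that rate. We use the connection between TD and Dirichlet forms developed by Ollivier (2018) and Liu & Olshevsky (2021).

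**Multiplicative noise and preconditioning.** Multiplicative noise is known to limit feedback control (Athans et al., 1977) and the acceleration of stochastic least squares (Jain et al., 2018). The completion of squares in Theorem 3.2 is a Riccati argument of the kind used in stochastic control. The diagonal-plus-rank-one recursion behind Theorem 5.1 parallels the analysis of LMS filters (Feuer & Weinstein, 1985). Moving outlying eigenvalues to the edge of the remaining spectrum is an established idea for symmetric problems (Ma & Belkin, 2017; Frangella et al., 2023). Balanced DDTD adapts it to nonsymmetric dynamics.

**Hitting times.** Even (2023) proves a hitting-time lower bound for optimization along a Markov trajectory, where information must be carried between states. Cheikhi & Russo (2023) bound the asymptotic variance of TD estimates of value differences by a trajectory crossing time. Theorem 3.1 instead concerns independent samples and transient error, and holds for each irreducible chain.

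## B Proof of Theoretical Results

### B.1 Preliminaries

Write $\mathcal E(f)=\langle f,Lf\rangle$, and let $\operatorname{Var}_xf$ be the variance of $f$ under $P(x,\cdot)$. Expanding squares and using stationarity gives
$$\Gamma_x(f)=(Lf)(x)^2+\gamma^2\operatorname{Var}_xf,\qquad \Gamma(f)=2\mathcal E(f)-(1-\gamma^2)\|f\|^2 .\tag{4}$$
Thus $\|Lf\|^2\le\Gamma(f)\le2\mathcal E(f)$, and both $\sqrt\Gamma$ and $\sqrt{\mathcal E}$ are norms.

For a quadratic form $\Psi$, let $\Psi(\cdot,\cdot)$ be its symmetric bilinear form. One step of (2) from $e_0=f$ satisfies
$$\mathbb E\,\Psi(e_1)=\Psi(f)-2\Psi(f,KLf)+\sum_x\frac{\Psi(K\mathbf 1_x)}{d(x)}\,\Gamma_x(f).\tag{5}$$

**Lemma B.1.** *The function $h(x)=\Gamma(R\mathbf 1_x)/\mu(x)$ satisfies*
$$1\le h(x)\le\mu(x)(2t_{\rm hit}+1),\qquad \sum_xh(x)\le1+2\sum_{j\ge2}\frac1{1-\gamma\lambda_j}.$$

*Proof.* Let $f=R\mathbf 1_x$. The bound $\Gamma(f)\ge\|Lf\|^2=\mu(x)$ gives $h(x)\ge1$. We have $\mathcal E(f)=\mu(x)R(x,x)$ and $\|f\|\ge\langle f,\mathbf 1\rangle=\mu(x)H$. Since $(1-\gamma^2)H^2=2H-1$, equation (4) gives
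$$h(x)\le2\big(R(x,x)-\mu(x)H\big)+\mu(x).\tag{6}$$
Summing over $x$ and computing the trace of $R$ proves the last claim.

Let $u(z)=\mathbb E_zT_x$. By Fact 1, $(I-P)u=\mathbf 1-\mathbf 1_x/\mu(x)$. Substituting $I-P=L-(1-\gamma)P$ and applying $R$ yields
$$\frac{R\mathbf 1_x}{\mu(x)}=H\mathbf 1-u+(1-\gamma)RPu .$$
The matrix $(1-\gamma)RP$ is stochastic and $u(x)=0$. Hence $R(x,x)-\mu(x)H\le\mu(x)t_{\rm hit}$, and (6) completes the proof. ∎

### B.2 Proof of Theorem 3.1

**Upper bound.** Apply (5) with $\Psi=\Gamma$, $K=\eta R$, and $d=\mu$. By Lemma B.1,
$$\mathbb E\,\Gamma(e_1)=(1-2\eta)\Gamma(f)+\eta^2\sum_xh(x)\Gamma_x(f)\le\big(1-2\eta+\eta^2(2t_{\rm hit}+1)\big)\Gamma(f).$$
Taking $\eta=1/(2t_{\rm hit}+1)$ and iterating proves (a).

**Lower bound.** Assume that $\mathcal N=\mathcal N(K)$ is finite. Since $\mathcal N\ge1$, we may assume $t_{\rm hit}\ge2$. Then $H\ge t_{\rm hit}$ gives $\gamma\ge\frac12$.

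*Step 1: weights.* Define the quadratic form
$$\Psi(f)=\sum_{k\ge0}\mathbb E[\Gamma(e_k)\mid e_0=f].$$
It satisfies $0\le\Psi\le\mathcal N\,\Gamma$ and $\Psi(f)=\Gamma(f)+\mathbb E\,\Psi(e_1)$. Set
$$w(z)=1+\frac{\Psi(K\mathbf 1_z)}{\mu(z)^2}\ge1 .$$
Equation (5) becomes
$$\sum_z\mu(z)w(z)\Gamma_z(f)=2\Psi(f,KLf).$$
Expand $KLf=\sum_z(Lf)(z)K\mathbf 1_z$ and apply Cauchy–Schwarz to each term. For every $f$, this gives
$$\sum_z\mu(z)w(z)\Gamma_z(f)\le2\sqrt{\mathcal N\,\Gamma(f)}\ \sum_z\mu(z)\,|(Lf)(z)|\sqrt{w(z)} .\tag{7}$$

*Step 2: Green's functions.* Choose a state $o$ that minimizes $w$. Put
$$C(x)=\mathbb E_xT_o+\mathbb E_oT_x,\qquad C=\max_xC(x).$$
The triangle inequality for hitting times gives $t_{\rm hit}/2\le C\le2t_{\rm hit}$. For $\beta\in\{\gamma,1\}$, define
$$G_\beta(z,x)=\frac1{\mu(x)}\,\mathbb E_z\sum_{t<T_o}\beta^t\,\mathbf 1\{Z_t=x\}.$$

The strong Markov property gives $G_\beta(z,x)\le G_\beta(x,x)$. Reversing paths shows that the corresponding kernel of the time-reversed chain is the transpose of $G_\beta$. Applying the same bound to that chain, we obtain
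$$0\le G_\beta(z,x)\le\min\{G_\beta(x,x),\,G_\beta(z,z)\}.\tag{8}$$

Write $g(x)=G_\gamma(x,x)$, so that $g(o)=0$. Fact 1 gives $g(x)\le G_1(x,x)=C(x)$. For $x\ne o$, decomposing the path at its returns to $x$ gives
$$\frac1{\mu(x)g(x)}=1-\mathbb E_x\big[\gamma^{T_x^+};\,T_x^+<T_o\big]\le\mathbb P_x(T_o<T_x^+)+(1-\gamma)\,\mathbb E_xT_x^+ .$$
By Fact 1 again, $1/g(x)\le1/C(x)+1-\gamma$. Since $1-\gamma\le1/t_{\rm hit}\le2/C$, it follows that
$$\max_xg(x)\ge C/3 .\tag{9}$$

For $x\ne o$, let $f_x=G_\gamma(\cdot,x)$. Then $f_x(o)=0$, and $Lf_x=\mathbf 1_x/\mu(x)$ away from $o$. Therefore
$$\Gamma(f_x)\le2\mathcal E(f_x)=2g(x)\le2C.$$
Also $(Lf_x)(o)\le0$, while $\langle Lf_x,\mathbf 1\rangle=(1-\gamma)\langle f_x,\mathbf 1\rangle\ge0$. Hence $\mu(o)|(Lf_x)(o)|\le1$. Substituting $f_x$ into (7) and using $w(o)\le w(x)$ gives
$$\sum_z\mu(z)w(z)\Gamma_z(f_x)\le4\sqrt{2\,\mathcal NC\,w(x)} .\tag{10}$$

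*Step 3: leaving a set.* We claim that if $x\in S$ and $o\notin S$, then
$$g(x)\le\max_{z\notin S}g(z)+2\Big(C\sum_{z\in S}\mu(z)\Gamma_z(f_x)\Big)^{1/2}.\tag{11}$$

Let $\psi=g(x)\mathbf 1-f_x$. By (8), $\psi\ge0$, and $\psi(x)=0$. For $z\notin\{x,o\}$, we have $f_x(z)=\gamma(Pf_x)(z)\le(Pf_x)(z)$, so $0\le(P\psi)(z)\le\psi(z)$. At $x$,
$$0\le(P\psi)(x)=f_x(x)-(Pf_x)(x)\le(Lf_x)(x).$$
Since $P(\psi^2)(z)=(P\psi)(z)^2+\operatorname{Var}_zf_x$, both cases give
$$P(\psi^2)(z)-\psi(z)^2\le(Lf_x)(z)^2+\operatorname{Var}_zf_x\le4\Gamma_z(f_x)\qquad(z\ne o).$$
The last inequality uses (4) and $\gamma\ge\frac12$.

Let $T\le T_o$ be the first time that the chain, started at $x$, is outside $S$. By (8), the expected number of visits to $z$ before $T$ is at most $\mu(z)G_1(x,z)\le\mu(z)C$. Optional stopping now gives
$$\mathbb E_x\,\psi(Z_T)^2\le4C\sum_{z\in S}\mu(z)\Gamma_z(f_x).$$
Finally, (8) gives $\psi(Z_T)\ge g(x)-g(Z_T)\ge g(x)-\max_{z\notin S}g(z)$. This proves (11).

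*Step 4: summing over levels.* For $j\ge0$, let
$$S_j=\{z\ne o:\ w(z)\ge4^j\},\qquad m_j=\max_{z\notin S_j}g(z).$$
Then $m_0=0$, and $m_j=\max_xg(x)$ for all large $j$. If $x\in S_j\setminus S_{j+1}$, then $w(x)<4^{j+1}$, so (10) gives
$$\sum_{z\in S_j}\mu(z)\Gamma_z(f_x)\le4^{-j}\cdot4\sqrt{2\,\mathcal NC}\cdot2^{j+1}\le12\cdot2^{-j}\sqrt{\mathcal NC}.$$
Applying (11) with $S=S_j$ yields
$$m_{j+1}\le m_j+7\cdot2^{-j/2}\,C^{3/4}\mathcal N^{1/4}.$$
Summing over $j$ and using (9), we get $C/3\le24\,C^{3/4}\mathcal N^{1/4}$. Therefore
$$\mathcal N\ge\frac{C}{72^4}\ge\frac{t_{\rm hit}}{2\cdot72^4}.\qquad∎$$

### B.3 Proof of Theorem 3.2

Write $\rho=\rho(M)$. Since $M$ is nonnegative and $M(x,x)\ge1/d(x)$, we have $\rho\ge n\ge2$.

Let $B=LK$ and $\Sigma_k=\mathbb E[(Le_k)(Le_k)^\top]$. By (2), $Le_{k+1}=J_kLe_k$ for a random matrix $J_k$ that is independent of $e_k$. Thus $\Sigma_{k+1}=\mathcal F_B(\Sigma_k)$, where $\mathcal F_B(\Sigma)=\mathbb E[J_k\Sigma J_k^\top]$. This map is linear and preserves the positive semidefinite order. For a diagonal matrix $\Sigma=\operatorname{diag}(v)$, expanding (2) gives
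$$\mathcal F_B(\Sigma)=\Sigma-B\Sigma-\Sigma B^\top+B\operatorname{diag}(Mv)B^\top .\tag{12}$$

By the Perron–Frobenius theorem, there is a nonzero $v\ge0$ with $Mv=\rho v$. For $\Sigma=\operatorname{diag}(v)$ and every $B$, equation (12) gives
$$\mathcal F_B(\Sigma)=(1-\rho^{-1})\Sigma+\rho\,(B-\rho^{-1}I)\,\Sigma\,(B-\rho^{-1}I)^\top\succeq(1-\rho^{-1})\Sigma .$$
Let the coordinates of $Le_0$ be $\pm\sqrt{v(x)}$, with independent fair signs. By induction, $\Sigma_k\succeq(1-\rho^{-1})^k\Sigma_0$ for every deterministic sequence of gains. This proves the lower bound, and in particular $\mathcal T(K)\ge\rho$ for every $K$.

For $K=R/\rho$ we have $B=I/\rho$. Equation (12) then maps diagonal matrices to diagonal matrices, according to
$$v\mapsto\big((1-2\rho^{-1})I+\rho^{-2}M\big)v .$$
Because $\rho\ge2$, this matrix is nonnegative and has spectral radius $1-\rho^{-1}$. Every initial second moment is dominated by a multiple of $I$. Hence $r(K)\le1-\rho^{-1}$. ∎

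### B.4 Proof of Theorem 4.1

Write $f=f_1+f_2$ with $f_1=\Pi f$, and define
$$\mathcal D(f)=\Gamma(f_1)+8\,\mathcal E(f_2).$$
The definition of $\tau$ gives $Q\le\mathcal D$. The triangle inequality, $\Gamma\le2\mathcal E$, and $(a+b)^2\le\frac54(a^2+4b^2)$ give
$$\Gamma\le\tfrac54\,\mathcal D .\tag{13}$$
Since $\mathcal E(f_2)\le2\|f_2\|^2$, we also have $\tau\ge\frac12$ and $\mathcal D\le2\tau Q$. This proves the comparison $\Gamma\le\frac52\tau Q$ stated in Section 4.

**Drift.** The subspace $U$ is invariant under $L$ and $R$. Hence
$$\eta^{-1}KLf=f_1+u+\tau\Pi^\perp Lf_2,\qquad u=R\Pi Lf_2\in U .$$
We have $L(f_2-u)=\Pi^\perp Lf_2$, and this vector is orthogonal to $u$. Thus $\mathcal E(f_2-u)=\mathcal E(f_2)$. The triangle inequality gives $\mathcal E(u)\le4\mathcal E(f_2)$, so $\Gamma(u)\le8\mathcal E(f_2)$. It follows that
$$\begin{aligned}2\eta^{-1}Q(f,KLf)&=2\Gamma(f_1)+2\Gamma(f_1,u)+16\,\mathcal E(f_2)\\&\ge\Gamma(f_1)-\Gamma(u)+16\,\mathcal E(f_2)\ \ge\ \mathcal D(f).\end{aligned}\tag{14}$$

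**Noise.** Fix $x$, and let $y=\Pi^\perp\mathbf 1_x$ and $v=\Pi^\perp Ry$. Then $\|y\|^2\le\mu(x)$, and invariance of $U$ gives $y=\Pi^\perp Lv$. Therefore
$$\mathcal E(Ry)=\langle v,y\rangle=\mathcal E(v)\ge\|v\|^2/\tau .$$
By Cauchy–Schwarz, $\|v\|\le\tau\|y\|$, and hence $\mathcal E(Ry)\le\tau\mu(x)$. Since $R\Pi\mathbf 1_x=R\mathbf 1_x-Ry$,
$$\eta^{-2}Q(K\mathbf 1_x)\le2\Gamma(R\mathbf 1_x)+4\,\mathcal E(Ry)+8\tau\|y\|^2\le2\mu(x)\big(h(x)+6\tau\big).\tag{15}$$

**One step.** Condition on $V^k$, and let $f=V^k-V^\pi$. The TD error in (1) equals $\xi_k-\big(f(X_k)-\gamma f(X_k')\big)$, where $\xi_k$ is the TD error at $V^\pi$.

Since $\mathbb E[\xi_k\mid X_k]=0$, the linear term in (5) is unchanged. In the quadratic term, $\Gamma_x(f)$ is replaced by at most $2\Gamma_x(f)+2\,\mathbb E[\xi_k^2\mid X_k=x]$. For $\eta\le1/(10\kappa)$, equations (13)–(15) give
$$\begin{aligned}\mathbb E\,Q(V^{k+1}-V^\pi)&\le Q(f)-\eta\,\mathcal D(f)+4\eta^2\kappa\big(\Gamma(f)+\sigma^2\big)\\&\le Q(f)-\tfrac\eta2\,\mathcal D(f)+4\eta^2\kappa\sigma^2 .\end{aligned}\tag{16}$$
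Using $\mathcal D\ge Q$ and iterating proves the first claim. The same inequality holds for recursion (2) with $\sigma=0$, which gives the bound on $\mathcal T(K)$.

For the second claim, put $k_0=40\kappa\ge40$ and $q_k=\mathbb E\,Q(V^k-V^\pi)$. Inequality (16) gives
$$q_{k+1}\le\Big(1-\frac2{k+k_0}\Big)q_k+\frac{64\,\kappa\sigma^2}{(k+k_0)^2}.$$
Hence $(k+k_0-1)(k+k_0-2)\,q_k$ increases by at most $64\kappa\sigma^2$ per step. Summing these increments and dividing gives the stated bound. ∎

### B.5 Proof of Corollary 4.2

Parts (a) and (b) follow from Lemma B.1.

For (c), sum (16) along recursion (2), with $\sigma=0$ and $\eta=1/(10\kappa)$. Together with (13), this gives
$$\sum_k\mathbb E\,\Gamma(e_k)\le25\kappa\,Q(e_0).$$
Normality makes $U^\perp$ invariant, so $\Gamma(f)=\Gamma(f_1)+\Gamma(f_2)$. Since $\mu_{\min}\le\frac12$, the assumptions imply $\tau\le H/2$. Then (4) gives
$$\Gamma(f_2)\ge\Big(\frac2\tau-\frac2H\Big)\|f_2\|^2\ge\frac{\|f_2\|^2}\tau .$$
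Thus $Q\le8\Gamma$, and $\mathcal N(K)\le200\kappa\le1800\,t_{\rm hit}$ by (a). The matching lower bound is Theorem 3.1(b). ∎

### B.6 Proof of Theorem 5.1

Suppose that $K\chi_j=k_j\chi_j$. If some $k_j$ is zero, that Fourier coefficient never changes and $K$ is not stable. We therefore assume that every $k_j$ is nonzero, and write $p_j=\operatorname{Re}(k_ja_j)$.

Expand the error as $e=\sum_j\hat e_j\chi_j$, and let $\Delta=e(X)-\gamma e(X')$. One step of (2) replaces $\hat e_j$ by $\hat e_j-k_j\overline{\chi_j(X)}\,\Delta$. Conditionally on $e$,
$$\mathbb E\big[\overline{\chi_j(X)}\,\Delta\big]=a_j\hat e_j,\qquad \mathbb E\,\Delta^2=\Gamma(e)=\sum_lb_l|\hat e_l|^2 .$$
Since $|\chi_j|=1$, the quantities $z_j=\mathbb E|\hat e_j|^2$ obey the closed recursion
$$z_j\ \mapsto\ (1-2p_j)z_j+|k_j|^2\sum_lb_lz_l .$$

Call its matrix $F$. Its off-diagonal entries are positive. Its diagonal entries are at least $|1-k_ja_j|^2$, because $b_j\ge|a_j|^2$. We have $\mathbb E\|e\|^2=\sum_jz_j$, and the indicator of a state has all $z_j>0$. Thus $r(K)=\rho(F)$.

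For $\theta>0$, we claim that $r(K)\le1-\theta$ if and only if
$$2p_j>\theta\ \text{ for all }j\qquad\text{and}\qquad\sum_j\frac{|k_j|^2b_j}{2p_j-\theta}\le1 .\tag{17}$$
If $\rho(F)\le1-\theta$, the positive Perron vector $z$ satisfies $(2p_j-\theta)z_j\ge|k_j|^2\sum_lb_lz_l>0$. Multiplying by $b_j/(2p_j-\theta)$ and summing gives (17). Conversely, under (17) the positive vector $z_j=|k_j|^2/(2p_j-\theta)$ satisfies $Fz\le(1-\theta)z$. This proves the claim.

Now let $k_j=\eta\phi_j$, where every $\operatorname{Re}(\phi_ja_j)$ is positive. Put
$$\Phi=\sum_j\frac{|\phi_j|^2b_j}{\operatorname{Re}(\phi_ja_j)},\qquad p=\min_j\operatorname{Re}(\phi_ja_j).$$
By (17), the gain is stable exactly when $0<\eta\Phi<2$. Every admissible $\theta$ satisfies $\theta<2\eta p<4p/\Phi$. The choice $\eta=1/\Phi$ and $\theta=p/\Phi$ satisfies (17). Therefore
$$\frac\Phi{4p}\le\inf_\eta\mathcal T(K)\le\frac\Phi p .\tag{18}$$

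**(a)** Here $\phi_j=1/a_j$ for $j\le s$, $\phi_j=1$ for $j>s$, and the DDTD stepsize is $n\eta$. Thus $\Phi=A_s+B_s$ and $p=\min\{1,1/\tau\}$.

**(b)** The balanced gain has $\phi_j=1/a_j$ for $j\le s$ and $\phi_j=\tau$ for $j>s$. Then $p=1$ and $\Phi=A_s+\tau B_s$, which gives the upper bound.

For the lower bound, suppose that (17) holds and that $k_j=\eta$ for all $j>s$. For $j\le s$, we have $|k_ja_j|^2\ge p_j^2\ge\theta(2p_j-\theta)$. The $j$-th term of the sum in (17) is therefore at least $\theta b_j/|a_j|^2$.

The first condition in (17) forces $\eta>\theta\tau/2$. For $j>s$, the $j$-th term is then at least $\theta\tau b_j/(4\operatorname{Re}a_j)$. Summing gives $1/\theta\ge A_s+\tau B_s/4$.

**(c)** Every Fourier coefficient of $\mathbf 1_y$ has modulus $1/n$. Hence every column of $M$ has the same sum,
$$\sum_xM(x,y)=n^2\,\Gamma(R\mathbf 1_y)=\sum_j\frac{b_j}{|a_j|^2}.$$
This sum equals $\rho(M)$, and Theorem 3.2 applies. The term $j=1$ equals $1$. Every other term tends to $2\operatorname{Re}(1-\lambda_j)^{-1}$ as $\gamma\to1$, and the spectrum is closed under conjugation. ∎

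### B.7 Proof of Corollary 5.2

Index the characters by their frequencies $-n/2<\ell\le n/2$. The eigenvalues are $1-\varepsilon_\ell$, where $\varepsilon_\ell=\sin^2(\pi\ell/n)$. Rank $s$ deflates the frequencies with $|\ell|\le(s-1)/2$. We have
$$a_\ell=1-\gamma+\gamma\varepsilon_\ell,\qquad b_\ell=(1-\gamma)^2+2\gamma\varepsilon_\ell .$$
Since $H\ge n^2$, we get $a_\ell\asymp b_\ell\asymp\ell^2/n^2$ for $\ell\ne0$, while $b_0/a_0^2=1$.

It follows that $A_1=1$, and $A_s\asymp n^2$ for $s\ge3$. In both cases $B_s\asymp n$ and $\tau\asymp n^2/s^2$. Also $\sum_\ell b_\ell/a_\ell^2\asymp n^2$. Theorem 5.1 now gives the last four rows of the table.

For TD, apply (18) with $\phi_\ell=1$. Then $\Phi\asymp n$ and $p=1-\gamma$, which gives the first row.

For general $\alpha$, apply (18) with $\phi_\ell=(1-\alpha\gamma+\alpha\gamma\varepsilon_\ell)^{-1}$ on the deflated frequencies and $\phi_\ell=1$ elsewhere. Then
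$$\Phi\gtrsim\phi_1,\qquad p\le\min\big\{\phi_0(1-\gamma),\ 1/\tau\big\},\qquad \frac1{\phi_1}\le\frac1{\phi_0}+\varepsilon_1 .$$
If $H\ge n^4$, these bounds give
$$\frac p\Phi\lesssim\frac p{\phi_0}+p\,\varepsilon_1\le1-\gamma+\frac{\varepsilon_1}\tau\lesssim\frac{s^2}{n^4}.$$
Hence $\mathcal T\gtrsim n^4/s^2$ for every $\alpha\in(0,1]$ and every stepsize. ∎
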